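\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bm}{\boldsymbol}
\def\bth{\bm\theta}\def\hth{\hat{\bm\theta}}\def\bma{\bm\alpha}\def\bms{\bm\Sigma}
\def\bu{\bm u}\def\x{\bm x}\def\f{\bm f}\def\M{\bm M}\def\e{\bm e}
\def\B{\mathbf B}\def\bO{\mathbf O}\def\W{\mathbf W}\def\X{\mathbf X}\def\Z{\mathbf Z}
\def\G{\mathbf G}\def\Q{\mathbf Q}\def\R{\mathbf R}\def\I{\mathbf I}\def\D{\mathbf D}
\def\tr{\mathrm{tr}}\def\var{\mathrm{var}}\def\cov{\mathrm{cov}}

\title{\bf A Gaussian phase for high dimensional alpha tests under unknown mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much power any test of zero alpha can have in a linear factor pricing model with $N$ securities and $T$ periods, when the errors are a common scale times an unknown mixture of independent components. We assume that the components are sign symmetric, have eight moments and contain a Gaussian part of variance $\eta^2$. They may have different laws and short-memory volatility. Let $\mu_4$ bound the fourth moments of their remaining parts. If $\limsup T/N<\eta^4/(\eta^4+\mu_4)$ and no period dominates the sample, then the local likelihood ratio, in the model averaged over the unknown rotation, is asymptotically the Gaussian one. In that model the maximin power against every set of alternatives, sparse or dense, is asymptotically that of the Gaussian sequence model. In the location submodel with i.i.d.\ non-Gaussian components, the maximin efficiency against dense alternatives is exactly one on this interval of ratios, and it tends to the Fisher information $J>1$ as $T/N\to\infty$.
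\end{abstract}

\section{Introduction}

Linear factor pricing models, beginning with the CAPM (Sharpe, 1964) and the arbitrage pricing theory (Ross, 1976), explain expected returns by exposures to a few common risks. Such a model is correct when all the intercepts, or alphas, are zero. Gibbons, Ross and Shanken (1989) gave the exact test for normal errors and a small number $N$ of securities.

When $N$ exceeds the number $T$ of periods, that test is unavailable. Its replacements include the sum-type test of Pesaran and Yamagata (2024), the power enhancement of Fan, Liao and Yao (2015), the max-type test of Feng et al.\ (2022) and the $L_q$ tests of Zhao, Ma and Feng (2026). All of them start from least squares.

For heavy-tailed returns, Liu, Feng and Ma (2023) used spatial signs instead. Zhao et al.\ (2024) added a max-type statistic and a Cauchy combination. They also moved the theory to the error model $v_t\bm\Gamma\bm W_t$, in which $v_t$ is a common scale, $\bm\Gamma$ is a mixing matrix and $\bm W_t$ has independent components. This model departs from normality in two ways, and their simulations treat the two very differently. Spatial signs beat least squares when the heavy tails come from $v_t$, but not when they come from $\bm W_t$.

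Could a better test profit from the law of $\bm W_t$? The optimality results of Feng, Liu and Ma (2021) and Yan, Zhao and Feng (2025) do not say, since they compare weighted spatial-sign tests with one another. In fixed dimension the answer is yes. The mixing matrix can be estimated, and the efficiency is multiplied by the Fisher information of a component (Nordhausen, Oja and Paindaveine, 2009). In high dimension, the minimax error in estimating a mixing direction has order $1\wedge\sqrt{N/T}$ (Auddy and Yuan, 2023). This rules out consistent unmixing when $T\asymp N$, but it leaves room for a partial gain. The Gaussian approximation of Gram matrices in total variation by Bubeck and Ganguly (2018) needs $T^3\ll N$. The closest statement for $T\asymp N$ that we know of concerns another problem. Barbier et al.\ (2024) predicted, by mean-field and numerical methods, a phase of matrix denoising in which the law of the factors is irrelevant.

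We show that on an explicit interval of ratios $T/N$ there is no gain at all. We assume that the components are sign symmetric, have eight moments, contain a Gaussian part and have short memory, and that no period dominates the sample. The paper makes three contributions.
\begin{itemize}
\item[1.] On this interval, once the model is averaged over the unknown rotation in $\bm\Gamma$, the local log-likelihood ratio equals its Gaussian form up to an additive $o_p(1)$. Weighted least squares is then asymptotically sufficient (Theorem \ref{th1}). The components need not be identically distributed or independent over time.
\item[2.] In the same averaged model, we find the asymptotic maximin power over all tests, for every set of alternatives. It also bounds the worst-case power over rotations (Theorem \ref{th2}).
\item[3.] For dense alternatives in the location submodel with i.i.d.\ components, we show that the full Fisher information returns as $T/N\to\infty$ (Theorem \ref{th3}). The optimal power is therefore constant on an interval of ratios and strictly larger for large ratios.
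\end{itemize}

Section 2 gives the likelihood approximation, Section 3 the power results and Section 4 some examples. Section 5 concludes. The proofs are in the Appendix.

\textsc{Notations.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the maximum norm and $\|\cdot\|_F$ for the Frobenius norm. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. The level $\gamma\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function and $z_\gamma=\Phi^{-1}(1-\gamma)$. A test is a measurable function with values in $[0,1]$. Limits are taken as $N,T\to\infty$, and constants $C$ do not depend on $N$ or $T$.

\section{Gaussian likelihood under unknown mixing}

Consider the model
\begin{equation}\label{mod}
\bm Y_{\cdot t}=\bma+\B\f_t+v_t\bm\Gamma\bm W_t,\qquad t=1,\dots,T,
\end{equation}
with $\bm Y_{\cdot t}\in\mathbb R^N$ and $\f_t\in\mathbb R^p$, and the problem $H_0:\bma=\bm 0$ versus $H_1:\bma\ne\bm 0$. Write $\bm\Gamma=\bms^{1/2}\bO$, where $\bms=\bm\Gamma\bm\Gamma^\top$ and $\bO$ is orthogonal. The dependence conditions of Zhao et al.\ (2024) involve only $\bms$, so they leave $\bO$ free. We allow a test to know $\bms$, the scales $v_t$ and the law of the components. Only $\bma$, $\B$ and $\bO$ are unknown. Our upper bounds on power thus also apply to tests that know less.

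Let $\bm b$ minimize $\sum_t v_t^{-2}(1-\bm b^\top\f_t)^2$, let $\mathcal I$ be the minimum, and put
\[
u_t=\frac{1-\bm b^\top\f_t}{v_t\sqrt{\mathcal I}},\qquad
\bth=\sqrt{\mathcal I}\,\bms^{-1/2}\bma,\qquad
\hth=\sum_{t=1}^T\frac{u_t}{v_t}\bms^{-1/2}\bm Y_{\cdot t}.
\]
Then $\|\bu\|=1$, and $\hth$ is the standardized weighted least-squares estimator. The normal equations give $\sum_tu_t\f_t/v_t=\bm 0$ and $\sum_tu_t/v_t=\sqrt{\mathcal I}$. Hence
\begin{equation}\label{gls}
\hth=\bth+\bO\W\bu,\qquad \W=(\bm W_1,\dots,\bm W_T)\in\mathbb R^{N\times T}.
\end{equation}
We need the following conditions, in which $\eta\in(0,1)$, $\mu_4$ and $K_0$ are constants.
\begin{itemize}
\item[(C1)] The $\f_t$ and $v_t>0$ are nonrandom, $\bms$ is positive definite, $\mathcal I>0$ and $\|\bu\|_\infty\to0$.
\item[(C2)] $W_{t,j}=\xi_{t,j}+\eta Z_{t,j}$, where the $Z_{t,j}$ are i.i.d.\ $N(0,1)$ and independent of the $\xi_{t,j}$. The $N$ series $(\xi_{t,j})_{t\le T}$ are independent. The law of each series is invariant under a change of sign of any of its terms, and $E\xi_{t,j}^2=\sigma^2:=1-\eta^2$.
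\item[(C3)] For all $t$ and $j$, $E\xi_{t,j}^4\le\mu_4$ and $E\xi_{t,j}^8\le K_0$. For $k=2,4$ and all integers $m\ge0$,
\[
\big\|E(\xi_{t,j}^k\mid\xi_{s,j}:|s-t|>m)-E\xi_{t,j}^k\big\|_2\le K_0(m+1)^{-2}.
\]
\item[(C4)] $\limsup T/N<c_0:=\eta^4/(\eta^4+\mu_4)$.
\end{itemize}

\begin{remark}\rm
Random factors and scales that are independent of $\W$ are treated by conditioning on them. Condition (C1) needs no positive moment of $v_t$. Conditions (C2) and (C3) replace the i.i.d.\ sub-exponential components of Zhao et al.\ (2024) by heterogeneous, serially dependent ones with eight moments. In return they require a Gaussian part, as in the increments of a jump diffusion. Some smoothness is necessary; see Example (IV) in Section 4.
\end{remark}

Let $\bar P_{\bma,\B}$ be the law of the data when $\bO$ is drawn once from the Haar distribution, independently of everything else. Let $\X$ have columns $\bms^{-1/2}\bm Y_{\cdot t}/v_t$, so that $\hth=\X\bu$. On the submodel $\B=-\bma\bm b^\top$, which will turn out to be least favorable,
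\begin{equation}\label{sub}
\X=\bth\bu^\top+\bO\W .
\end{equation}
Write $P_{\bth}$ for the law of \eqref{sub} with Haar $\bO$, and $p_0$ for the density of $P_{\bm 0}$. The score for $\bth$ at zero is
\[
-\{\nabla\log p_0(\X)\}\bu=\hth+\M ,
\]
which defines $\M$. This vector vanishes for normal components. If $\bO$ were known and the components were i.i.d.\ and non-normal, its length would have order $\sqrt N$. Our main estimate shows that it is much shorter.

\begin{prop}\label{pro1}
Under Conditions (C1)--(C4), for large $N$,
\[
E_{\bm 0}\|\M\|\le CN^{1/8},\qquad
E_{\bm 0}|\hth^\top\M|\le C\big(N^{1/2}\|\bu\|_\infty^{4/5}+N^{1/4}\big).
\]
\end{prop}

The idea is that $\X$ reveals $\W$ only through $\W^\top\W$. A single component enters this matrix as a rank-one spike in Gaussian noise, and (C4) keeps the spike below its detection threshold. Quadratic functions of the component are then visible at order $N^{-1/2}$, and quartic functions only at order $N^{-1}$. The quadratic terms in $\M$ nearly cancel, so the $N$ components can be bounded one at a time.

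\begin{theorem}\label{th1}
Under Conditions (C1)--(C4), the following hold for every fixed $K_1>0$.
\begin{itemize}
\item[(i)] The total variation distance between the law of $\hth$ under $\bar P_{\bma,\B}$ and $N(\bth,\I_N)$ tends to zero, uniformly in $\bma$ and $\B$.
\item[(ii)] Uniformly over $\|\bth\|^2\le K_1\sqrt N$, under both $P_{\bm 0}$ and $P_{\bth}$,
\[
\log\frac{dP_{\bth}}{dP_{\bm 0}}=\bth^\top\hth-\frac12\|\bth\|^2+o_p(1).
\]
\item[(iii)] Uniformly over $\|\bth\|^2\le K_1\sqrt N$ and all tests $\varphi$,
$E_{\bth}\varphi-E_{\bth}\{E_{\bm 0}(\varphi\mid\hth)\}\to0$.
\end{itemize}
\end{theorem}

The error in (ii) vanishes although the main term can have order $\sqrt N$. The data themselves are not close to Gaussian. For i.i.d.\ components, $(NT)^{-1}\sum_t(\|\bO\bm W_t\|^2-N)^2$ converges to $EW_{1,1}^4-1$, so any excess kurtosis is detected with probability tending to one. The non-normality is thus visible, but it adds no information about alpha.

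\section{Power envelope and its phase transition}

For a nonempty set $\mathcal A\subset\mathbb R^N$ of values of $\bth$, define the maximin power
\[
\beta(\mathcal A)=\sup\Big\{\inf_{\bth\in\mathcal A,\B,\bO}E_{\bma,\B,\bO}\varphi:\ \sup_{\B,\bO}E_{\bm 0,\B,\bO}\varphi\le\gamma\Big\}.
\]
Define $\bar\beta(\mathcal A)$ in the same way from the averaged laws $\bar P_{\bma,\B}$. Then $\gamma\le\beta(\mathcal A)\le\bar\beta(\mathcal A)$. Finally, let $\beta_G(\mathcal A)$ be the maximin power at level $\gamma$ for testing $\bth=\bm 0$ against $\mathcal A$ from one observation of $N(\bth,\I_N)$.

\begin{theorem}\label{th2}
Under Conditions (C1)--(C4),
\[
\sup_{\mathcal A}\big|\bar\beta(\mathcal A)-\beta_G(\mathcal A)\big|\to0,
\]
and $\bar\beta(\mathcal A)$ is attained up to $o(1)$ by a function of $\hth$. In particular, $\beta(\mathcal A)\le\beta_G(\mathcal A)+o(1)$ uniformly in $\mathcal A$.
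\end{theorem}

There is no restriction on the sparsity or the size of the alternatives. Two cases correspond to the sum-type and max-type tests. For fixed $h>0$, let $\mathcal A_h=\{\bth:\|\bth\|^2=h\sqrt{2N}\}$. For fixed $\nu\in(1/2,1)$ and $r>0$, let $\mathcal A_{\nu,r}$ consist of the vectors with $\lfloor N^{1-\nu}\rfloor$ nonzero entries, each of magnitude $\sqrt{2r\log N}$. When $\bms$ is diagonal, these are sparse alpha vectors. It is known that $\beta_G(\mathcal A_{\nu,r})$ tends to $\gamma$ if $r<r^*(\nu)$ and to one if $r>r^*(\nu)$ (Ingster, 1997; see also Donoho and Jin, 2004). Here $r^*(\nu)=\nu-1/2$ for $\nu\le3/4$, and $r^*(\nu)=(1-\sqrt{1-\nu})^2$ otherwise.

\begin{cor}\label{cor}
Under Conditions (C1)--(C4), both $\beta(\mathcal A_h)$ and $\bar\beta(\mathcal A_h)$ tend to $\Phi(h-z_\gamma)$. If $r<r^*(\nu)$, both $\beta(\mathcal A_{\nu,r})$ and $\bar\beta(\mathcal A_{\nu,r})$ tend to $\gamma$. If $r>r^*(\nu)$, then $\bar\beta(\mathcal A_{\nu,r})\to1$.
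\end{cor}

\begin{remark}\rm
Take $p=0$, $\bms=\I_N$ and i.i.d.\ scales with $Ev_t^{-2}<\infty$. The dense envelope is then $\Phi\{TE(v_t^{-2})\|\bma\|^2/\sqrt{2N}-z_\gamma\}$. This is the limiting power that Yan, Zhao and Feng (2025, Theorem 6) obtain, under their conditions, for the inverse norm sign test, which does not know the scales.
\end{remark}

To see what happens for larger $T/N$, we specialize the model.
\begin{itemize}
\item[(C5)] $p=0$, $v_t=1$ and $\bms=\I_N$. The $\xi_{t,j}$ are i.i.d.\ with a fixed law, and the density $g$ of $W_{t,j}$ is not normal.
\end{itemize}
Let $J=\int(g')^2/g$. Under (C2) and (C5), $1<J\le\eta^{-2}$.

\begin{theorem}\label{th3}
Assume Conditions (C2), (C3) and (C5).
\begin{itemize}
\item[(i)] If $T/N\to\infty$, then $\beta(\mathcal A_h)\to\Phi(Jh-z_\gamma)$.
\item[(ii)] If $\bO$ is known and $\liminf T/N>0$, the maximin power against $\mathcal A_h$ has the same limit.
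\end{itemize}
\end{theorem}

By (i), for each $\epsilon>0$ there is a $C$ such that $\beta(\mathcal A_h)\ge\Phi(Jh-z_\gamma)-\epsilon$ whenever $N\ge C$ and $T\ge CN$. So the linear order of $T$ in (C4) cannot be improved. By (ii) and Corollary \ref{cor}, when $T/N\to c\in(0,c_0)$, ignorance of $\bO$ costs exactly the factor $J$.

\section{Examples}

\begin{itemize}
\item[(I)] \emph{Contaminated normal.} Let the components be i.i.d.\ from the standardized mixture $(1-\epsilon)N(0,1)+\epsilon N(0,k)$ with $k>1$. Then $c_0=\{1+3\epsilon(k-1)^2\}^{-1}$. This is about $0.27$ for $(\epsilon,k)=(0.1,4)$ and $0.025$ for $(0.2,9)$. For comparison, the rolling windows of Zhao et al.\ (2024) have $T/N$ between $0.12$ and $0.20$.
\item[(II)] \emph{Polynomial tails.} The $\xi_{t,j}$ may be independent scaled Student variables with at least nine degrees of freedom. The degrees of freedom may vary with $j$.
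\item[(III)] \emph{Volatility clustering.} Let $W_{t,j}$ be conditionally independent centered normal variables with variances $\eta^2+c\exp(h_{t,j})$, where $c$ makes $EW_{t,j}^2=1$. Let the series $(h_{t,j})_t$ be independent copies of a stationary Gaussian AR(1) process. Then (C2) holds, and the coefficients in (C3) decay geometrically. Under (C4), the separate volatilities of the components bring no gain, although the common scale $v_t$ does.
\item[(IV)] \emph{No smoothness.} Let $W_{t,j}=\pm1$ be independent random signs, $p=0$, $v_t=1$ and $\bms=\I_N$. Then $\|\bm Y_{\cdot1}\|^2=N$ under $H_0$. With Haar $\bO$ and $N\ge2$, this fails almost surely for every $\bma\ne\bm 0$. So the Gaussian part in (C2) cannot simply be deleted.
\end{itemize}

\section{Conclusion}

Under (C1)--(C4), the two kinds of non-normality in \eqref{mod} play different roles. The common scale determines the information $\mathcal I$. The laws of the components leave the averaged power envelope unchanged at every level of sparsity. A test can beat this envelope only by favoring some rotations over others.

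We have not located the end of the Gaussian phase, and we do not claim that $c_0$ is sharp. Components without a Gaussian part, such as exact Student variables, are not covered. The test behind Theorem \ref{th3}(i) searches over all rotations, so it establishes a statistical limit rather than a practical method.

\appendix
\section{Proofs of all theorems}

We begin with two lemmas. The first combines the classical splitting of a noncentral Wishart matrix with the second-moment method for spiked models (see Perry et al., 2018). Put $n=N-T-1$, and let $\G$ be an $n\times(T+1)$ standard Gaussian matrix. Let $\bm V$ be uniform on the unit sphere of $\mathbb R^n$, and let $a$ be distributed as one of its coordinates. For $\x\in\mathbb R^{T+1}$, define
\[
\ell_{\x}(\G)=E_{\bm V}\exp\{\bm V^\top\G\x/\eta-\|\x\|^2/(2\eta^2)\}.
\]
The map $\x\mapsto\ell_{\x}$ is smooth into $L^2$, and a Gaussian integral gives
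\begin{equation}\label{ker}
E(\ell_{\x}\ell_{\x'})=E\exp(a\,\x^\top\x'/\eta^2).
\end{equation}

\begin{lemma}\label{le1}
Let $n\ge2$. Let $f$ be a measurable function of $N\times(T+1)$ matrices, with $|f|\le1$, that is invariant under left multiplication by orthogonal matrices. Fix all rows of $\bm\Xi$ except the $j$th, which is $\x^\top$, and let $\Z$ be standard Gaussian. There is a function $\tilde f$, free of $\x$ and with $|\tilde f|\le1$, such that
\[
Ef(\bm\Xi+\eta\Z)=E\{\tilde f(\G)\ell_{\x}(\G)\}.
\]
\end{lemma}

\noindent\emph{Proof.}
Write $\bm\Xi=\bm\Xi^\circ+\e_j\x^\top$. The $T+1$ columns of $\bm\Xi^\circ$ are orthogonal to $\e_j$. Rotate them into the last $T+1$ coordinates, and rotate $\e_j$ into the first $n$. A further rotation of the first $n$ coordinates takes the image of $\e_j$ to any unit vector $\bm V$. These rotations preserve $f$ and the law of $\Z$. Integrating out the last $T+1$ rows gives $Ef(\bm\Xi+\eta\Z)=E\tilde f(\G+\bm V\x^\top/\eta)$, with $\tilde f$ free of $\bm V$ and $\x$. Now change measure and average over $\bm V$. \hfill$\Box$

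\medskip
Assume (C1)--(C4) until Section A.4. Add a period $t=0$ with $\xi_{0,j}\sim N(0,\sigma^2)$ and $Z_{0,j}\sim N(0,1)$, all independent of each other and of the rest. Then $\bm W_0\sim N(\bm 0,\I_N)$. Put $\widetilde\W=(\bm W_0,\W)$ and
\[
D_{t,j}=Z_{t,j}/\eta-W_{t,j}=\sigma^2Z_{t,j}/\eta-\xi_{t,j}.
\]
By (C4), there is a $\delta>0$ with $n\ge\delta N$ and $\mu_4T+3\le(1-2\delta)\eta^4n$ for large $N$. Define
\[
A_j=\Big\{\sum_{t=0}^T\xi_{t,j}^4\le(1-\delta)\eta^4n\Big\}.
\]
By (C3), $|\cov(\xi_{s,j}^k,\xi_{t,j}^k)|\le C|s-t|^{-2}$ for $s\neq t$ and $k=2,4$. Chebyshev's inequality therefore gives
\begin{equation}\label{bad}
P(A_j^c)\le C/N.
\end{equation}

\begin{lemma}\label{le2}
For an integer $m\ge0$, let $\mathcal F_t=\{0\}\cup\{1\le s\le T:|s-t|>m\}$. Let
\[
h_j=\sum_{t=1}^T\sum_{s\in\mathcal F_t}c_{st}W_{s,j}D_{t,j},\qquad\text{where }\sum_{s,t}c_{st}^2\le1 .
\]
Then, with $C$ free of $m$ and of the $c_{st}$,
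\[
E\Big|E\Big(\sum_{j=1}^Nh_j1_{A_j}\,\Big|\,\bO\widetilde\W\Big)\Big|\le C\{(m+1)^{1/2}+N^{1/2}(m+1)^{-2}\}.
\]
\end{lemma}

\noindent\emph{Proof.}
The left side is the supremum of $\sum_jE\{h_j1_{A_j}f(\bO\widetilde\W)\}$ over $|f|\le1$. After averaging over $\bO$, we may take $f$ invariant and drop $\bO$. Fix $j$, condition on the other series $(\xi_{t,i})_t$, $i\ne j$, and write $\x=(\xi_{t,j})_{0\le t\le T}$.

\emph{Step 1: reduction to one pair of periods.}
Let $F(\x)$ be the expectation of $f(\widetilde\W)$ over the $Z$'s. By Gaussian integration by parts, inserting the factor $W_{s,j}$ in this expectation applies $x_s+\eta^2\partial_s$ to $F$. Inserting $-D_{t,j}$ applies $x_t-\sigma^2\partial_t$. Since $s\neq t$, Lemma \ref{le1} and the Cauchy--Schwarz inequality give
\[
|E\{h_j1_{A_j}f(\widetilde\W)\}|\le\Big\|\sum_{s,t}c_{st}\Psi_{st}\Big\|_2,\qquad
\Psi_{st}=E_{\x}\big\{1_{A_j}(x_s+\eta^2\partial_s)(x_t-\sigma^2\partial_t)\ell_{\x}\big\}.
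\]
Changing the sign of column $l$ of $\G$ has the same effect on $\ell_{\x}(\G)$ as changing the sign of $x_l$. By (C2), $\Psi_{st}$ is therefore odd in columns $s$ and $t$ of $\G$ and even in the others. Different unordered pairs give orthogonal functions, so the bound above is at most $\sqrt2\max_{s,t}\|\Psi_{st}\|_2$. It suffices to show that
\begin{equation}\label{goal}
\|\Psi_{st}\|_2^2\le C\{(m+1)N^{-2}+(m+1)^{-4}N^{-1}\}.
\end{equation}

\emph{Step 2: an exact formula.}
Let $\x'$ be an independent copy of $\x$, with event $A_j'$. Put $r_l=|x_l|$, $r_l'=|x_l'|$, $\lambda=a/\eta^2$ and $y_l=\lambda r_lr_l'$. For scalars $x,x'$,
\[
(x+\kappa\partial)(x'+\kappa\partial')e^{\lambda xx'}
=\{\lambda(\kappa^2+\kappa x^2+\kappa x'^2)+(1+\kappa^2\lambda^2)xx'\}e^{\lambda xx'} .
\]
Given the magnitudes, the signs are independent and uniform. Averaging over them in \eqref{ker},
\begin{equation}\label{exact}
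\|\Psi_{st}\|_2^2=E\Big\{1_{A_j}1_{A_j'}\,k_s(\eta^2)\,k_t(-\sigma^2)\prod_{l\ne s,t}\cosh y_l\Big\},
\end{equation}
where
\[
k_l(\kappa)=\lambda(\kappa^2+\kappa r_l^2+\kappa r_l'^2)\cosh y_l+(1+\kappa^2\lambda^2)r_lr_l'\sinh y_l .
\]
We have $|\lambda|\le\eta^{-2}$, $|\sinh y|\le|y|\cosh y$, $|\sinh y-y|\le|y|^3\cosh y$ and $\cosh y-1\le y^2\cosh y$. For $|\kappa|\le1$, it follows that
\begin{align}
|k_l(\kappa)|&\le C|\lambda|(1+r_l^2)(1+r_l'^2)\cosh y_l,\label{k1}\\
|k_l(\kappa)-\lambda(\kappa+r_l^2)(\kappa+r_l'^2)|&\le C|\lambda|^3(1+r_l^4)(1+r_l'^4)\cosh y_l.\label{k2}
\end{align}
On $A_j\cap A_j'$, the bound $\cosh y\le e^{y^2/2}$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{cosh}
\prod_{l=0}^T\cosh y_l\le\mathcal E:=\exp\{(1-\delta)na^2/2\}.
\end{equation}

\emph{Step 3: the cancellation.}
Fix $a$. Let $\mathcal N_t=\{1\le l\le T:0<|l-t|\le m\}$, which has at most $2m$ elements. Then
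\[
0\le\prod_{l\in\mathcal N_t}\cosh y_l-1\le\Big(\sum_{l\in\mathcal N_t}y_l^2\Big)\prod_{l\in\mathcal N_t}\cosh y_l .
\]
In \eqref{exact}, replace the product over $\mathcal N_t$ by one. Then replace $k_t(-\sigma^2)$ by $\lambda(r_t^2-\sigma^2)(r_t'^2-\sigma^2)$. By \eqref{k1}--\eqref{cosh} and the bounded sixth moments, these two changes cost at most $C(m+1)\lambda^4\mathcal E$. What remains is
\[
\lambda E\Big\{d\,d'\,k_s(\eta^2)\prod_{l\in\mathcal F_t\setminus\{s\}}\cosh y_l\,\Big|\,a\Big\},\qquad
d=E\{1_{A_j}(r_t^2-\sigma^2)\mid r_l:l\in\mathcal F_t\},
\]
where $d'$ is the same function of $\x'$. The variable $d$ vanishes unless $\sum_{l\in\mathcal F_t}r_l^4\le(1-\delta)\eta^4n$. So the product of $\cosh y_l$ over $\mathcal F_t$ is still at most $\mathcal E$ where $dd'\ne0$. By \eqref{k1}, the remaining term is at most $C\lambda^2\mathcal E\,[E\{|d|(1+r_s^2)\}]^2$ in absolute value. Write $1_{A_j}=1-1_{A_j^c}$ and use (C3), \eqref{bad} and the eighth moments:
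\[
E\{|d|(1+r_s^2)\}\le C(m+1)^{-2}+E\{1_{A_j^c}|r_t^2-\sigma^2|(1+r_s^2)\}\le C\{(m+1)^{-2}+N^{-1/2}\}.
\]

Finally, every even moment of $\sqrt n\,a$ is at most that of $Z\sim N(0,1)$. Expanding $\mathcal E$ in a power series gives, for $k=1,2$,
\[
E(a^{2k}\mathcal E)\le n^{-k}E\{Z^{2k}e^{(1-\delta)Z^2/2}\}\le CN^{-k}.
\]
This proves \eqref{goal}. Summing over $j$ completes the proof. \hfill$\Box$

\subsection{Proof of Proposition \ref{pro1}}

Under $P_{\bm 0}$, given $\bO$ and the $\xi$'s, the entries of $\X$ are independent normal variables with variance $\eta^2$. Differentiating the mixture density gives $-\nabla\log p_0(\X)=E(\bO\Z/\eta\mid\X)$, where $\Z$ is the $N\times T$ matrix of the $Z_{t,j}$. With $\D=\Z/\eta-\W$, we get
\[
\M=E(\bO\D\bu\mid\X).
\]

For the first bound, take $h_j=W_{0,j}\sum_tu_tD_{t,j}$. The vector $\bO\bm W_0$ is standard normal and independent of $(\bO,\W,\D)$. Hence
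\[
E\Big(\sum_jh_j\,\Big|\,\bO\widetilde\W\Big)=(\bO\bm W_0)^\top\M ,
\]
and the mean absolute value of this variable is $\sqrt{2/\pi}\,E\|\M\|$. Lemma \ref{le2} with $m=\lfloor N^{1/5}\rfloor$ bounds the contribution of $\sum_jh_j1_{A_j}$ by $CN^{1/10}$. The variables $h_j1_{A_j^c}$ are independent, and they are centered by sign symmetry. The Khintchine and Minkowski inequalities give $\|h_j\|_8\le C$. By H\"older's inequality and \eqref{bad},
\[
\Big\|\sum_jh_j1_{A_j^c}\Big\|_2\le C(N\cdot N^{-3/4})^{1/2}=CN^{1/8}.
\]

For the second bound, note that
\[
\hth^\top\M=E\Big(\sum_j\sum_{s,t=1}^Tu_su_tW_{s,j}D_{t,j}\,\Big|\,\X\Big).
\]
Let $m\ge1$ and split the inner sum into three parts. Each part is centered, and it is independent across $j$.

For $s=t$, we have $W_{t,j}D_{t,j}=\sigma^2Z_{t,j}^2-\xi_{t,j}^2+(\sigma^2/\eta-\eta)\xi_{t,j}Z_{t,j}$. These variables have summable covariances in $t$. So this part contributes at most $C(N\sum_tu_t^4)^{1/2}\le CN^{1/2}\|\bu\|_\infty$.

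For $0<|s-t|\le m$, different unordered pairs give orthogonal terms. This part contributes at most $C(Nm)^{1/2}\|\bu\|_\infty$.

For $|s-t|>m$, apply Lemma \ref{le2} with $c_{st}=u_su_t$. Conditioning on $\X$ alone can only reduce the $L^1$ norm. The moment inequality for quadratic forms in random signs gives $\|h_j\|_4\le C$, so $\|\sum_jh_j1_{A_j^c}\|_2\le CN^{1/4}$. This part contributes at most $C\{m^{1/2}+N^{1/2}(m+1)^{-2}+N^{1/4}\}$.

Choose $m=\lfloor\|\bu\|_\infty^{-2/5}\rfloor$. Since $\|\bu\|_\infty\ge N^{-1/2}$, we have $m\le N^{1/5}$, and the second bound follows. \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}

Write $\x=\X\bu$ and $\R=\X(\I_T-\bu\bu^\top)$. Let $E_*$ be expectation when $\X$ is standard Gaussian, in which case $\x$ and $\R$ are independent. Let $\Lambda(\x,\R)$ be the density of $P_{\bm 0}$ relative to this Gaussian law. It is smooth and positive, and $\Lambda(\Q\x,\Q\R)=\Lambda(\x,\R)$ for orthogonal $\Q$. Moreover,
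\begin{equation}\label{lr}
\nabla_{\x}\Lambda=-\Lambda\M,\qquad
\frac{dP_{\bth}}{dP_{\bm 0}}=e^{\bth^\top\x-\|\bth\|^2/2}\,\frac{\Lambda(\x-\bth,\R)}{\Lambda(\x,\R)} .
\end{equation}
Throughout, $\|\bth\|^2\le K_1\sqrt N$, and constants may depend on $K_1$.

For fixed $K$, let $\mathcal S_K=\{\x:|\|\x\|-\sqrt N|\le K\}$. The coordinates of $\W\bu$ are independent and centered, with variance one and bounded fourth moments. Hence $E|\|\bO\W\bu\pm\bth\|^2-N|\le C\sqrt N$, and
\begin{equation}\label{tight}
P(\bO\W\bu\pm\bth\notin\mathcal S_K)\le C/K .
\end{equation}
Let $\e$ be uniform on the unit sphere and independent of $\R$. For large $N$, the $\chi_N$ density is bounded below on $[\sqrt N-K,\sqrt N+K]$ by a positive constant depending on $K$. By Proposition \ref{pro1},
\begin{equation}\label{rad}
\epsilon_K:=\int_{\sqrt N-K}^{\sqrt N+K}E_*|\partial_r\Lambda(r\e,\R)|\,dr\le C_KN^{-1/2}E_{\bm 0}|\x^\top\M|\to0 .
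\end{equation}

\emph{Part (i).} The density of $\x$ under $P_{\bm 0}$, relative to $N(\bm 0,\I_N)$, is $\bar\Lambda(\|\x\|)$ with $\bar\Lambda(r)=E_*\Lambda(r\e,\R)$. By \eqref{rad}, its oscillation on $\mathcal S_K$ tends to zero. Both laws give $\mathcal S_K$ mass at least $1-C/K$. So their total variation distance is at most $C/K+o(1)$. Let $K\to\infty$ and use \eqref{gls}.

\emph{Parts (ii) and (iii).} We first show that, uniformly in $\bth$,
\begin{equation}\label{delta}
\Delta_K(\bth):=E_*\big[1\{\x,\x+\bth\in\mathcal S_K\}\,|\Lambda(\x+\bth,\R)-\Lambda(\x,\R)|\big]\to0 .
\end{equation}
The argument is a spherical form of the rotation method of Maurey and Pisier (Pisier, 1986). By invariance, $\Delta_K(\bth)$ depends only on $\|\bth\|$. We may therefore give $\bth$ an independent uniform direction. Let $\rho$ and $\rho'$ be the lengths of $\x$ and $\x+\bth$, and let $\omega$ be the angle between them. Then
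\[
\x=\rho\,\e(0),\qquad\x+\bth=\rho'\e(\omega),\qquad\e(s)=\e\cos s+\e^\perp\sin s,
\]
where $(\e,\e^\perp)$ is a uniform orthonormal pair independent of $(\rho,\rho',\omega,\R)$. On the event in \eqref{delta}, $\|\bth\|<\rho$ for large $N$. Hence $\omega<\pi/2$ and $\rho\omega\le2\rho\sin\omega\le2\|\bth\|$.

Go from $\x$ to $\x+\bth$ along the arc $\rho\e(s)$, $0\le s\le\omega$, and then along a ray. For each $s$, the pair $(\e(s),\e'(s))$ is again uniform. Given $\e(s)$, the mean of $|\bm w^\top\e'(s)|$ is at most $\|\bm w\|/\sqrt{N-1}$ for any vector $\bm w$. So the arc contributes at most
\[
\frac{2\|\bth\|}{\sqrt{N-1}}E_*\|\nabla_{\x}\Lambda\|=\frac{2\|\bth\|}{\sqrt{N-1}}E_{\bm 0}\|\M\|\le CN^{-1/8}.
\]
The ray contributes at most $\epsilon_K$. This proves \eqref{delta}.

Let $\mathcal T=\{\x,\x-\bth\in\mathcal S_K\}$. By \eqref{tight}, it has probability at least $1-C/K$ under both $P_{\bm 0}$ and $P_{\bth}$. By a change of variables,
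\[
E_{\bm 0}\Big\{1_{\mathcal T}\Big|\frac{\Lambda(\x-\bth,\R)}{\Lambda(\x,\R)}-1\Big|\Big\}
=E_{\bth}\Big\{1_{\mathcal T}\Big|\frac{\Lambda(\x,\R)}{\Lambda(\x-\bth,\R)}-1\Big|\Big\}=\Delta_K(\bth).
\]
With \eqref{lr}, this proves (ii). It also shows that the finite measure $1_{\mathcal T}e^{\bth^\top\x-\|\bth\|^2/2}P_{\bm 0}$ is within $\Delta_K(\bth)+C/K$ of $P_{\bth}$ in $L^1$. Its density relative to $P_{\bm 0}$ is a bounded function of $\x$, so it integrates $\varphi-E_{\bm 0}(\varphi\mid\x)$ to zero. Letting $N\to\infty$ and then $K\to\infty$ proves (iii). \hfill$\Box$

\subsection{Proofs of Theorem \ref{th2} and Corollary \ref{cor}}

A test of size at most $\gamma+\epsilon$ has level $\gamma$ after multiplication by $\gamma/(\gamma+\epsilon)$. This lowers its power by at most $\epsilon/\gamma$. Applying a Gaussian test to $\hth$ and using Theorem \ref{th1}(i) therefore gives $\bar\beta(\mathcal A)\ge\beta_G(\mathcal A)-o(1)$, uniformly in $\mathcal A$.

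Conversely, let $\varphi$ have level $\gamma$ under every $\bar P_{\bm 0,\B}$, and restrict it to the submodel \eqref{sub}. Define
\[
\phi(\x)=\max\big[E_{\bm 0}(\varphi\mid\hth=\x),\ 1\{\|\x\|^2>N+K_1\sqrt N/2\}\big].
\]
Use $\phi$ in the Gaussian model. By Theorem \ref{th1}(i) and Chebyshev's inequality, its size is at most $\gamma+8K_1^{-2}+o(1)$. If $\|\bth\|^2\le K_1\sqrt N$, its power is at least $E_{\bth}\varphi-o(1)$, by Theorem \ref{th1}(i) and (iii). If $\|\bth\|^2>K_1\sqrt N$, its type II error is at most
\[
\frac{4(2N+4\|\bth\|^2)}{\|\bth\|^4}\le8K_1^{-2}+o(1).
\]
All these bounds are uniform in $\varphi$ and $\bth$. Hence $\bar\beta(\mathcal A)\le\beta_G(\mathcal A)+8(1+\gamma^{-1})K_1^{-2}+o(1)$. Letting $K_1\to\infty$ proves the theorem.

For the corollary, the chi-square test is maximin against a sphere in the Gaussian model, so $\beta_G(\mathcal A_h)\to\Phi(h-z_\gamma)$. The test $1\{\|\hth\|^2>N+z_\gamma\sqrt{2N}\}$ has limiting size $\gamma$ and attains this power uniformly in $\bO$. Indeed, the law of $\|\bO\W\bu\|$ is free of $\bO$ and is described by Theorem \ref{th1}(i), while $\bth^\top\bO\W\bu$ has variance $\|\bth\|^2=o(N)$. The other statements follow from $\gamma\le\beta\le\bar\beta$ and the Gaussian limits quoted in Section 3. \hfill$\Box$

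\subsection{Proof of Theorem \ref{th3}}

Here $\bth=\sqrt T\bma$. In both parts, $\|\bma\|^2=h\sqrt{2N}/T\to0$ on $\mathcal A_h$. Write $W$ for a single component, with Gaussian part $\eta Z$.

\emph{Upper bound.} We may take $\bO=\I_N$. Give $\bth$ independent uniform entries $\pm\tau$, where $\tau^2=h\sqrt{2/N}$. This prior is supported on $\mathcal A_h$. The likelihood ratio is $\prod_j(1+y_j)$, where the $y_j$ are i.i.d.\ and centered under $H_0$. We have
\begin{equation}\label{cond}
g(w-s)/g(w)=E\{e^{sZ/\eta-s^2/(2\eta^2)}\mid W=w\}.
\end{equation}
So $k(s,s')=\int g(w-s)g(w-s')/g(w)\,dw$ is smooth. Since $k(s,0)=k(0,s')=1$ and $k(-s,-s')=k(s,s')$, we get $k(s,\pm s)=1\pm Js^2+O(s^4)$. With $s=\tau/\sqrt T$,
\[
Ey_j^2=\tfrac12\{k(s,s)^T+k(s,-s)^T\}-1=\cosh(J\tau^2)-1+O(\tau^4/T).
\]
Thus $NEy_j^2\to J^2h^2$. By \eqref{cond}, $y_j$ is a conditional expectation of $e^{-\tau^2/(2\eta^2)}\cosh(\tau\bar Z_j/\eta)-1$, where $\bar Z_j=T^{-1/2}\sum_tZ_{t,j}$. Hence $Ey_j^4\le C\tau^8\le CN^{-2}$. By Lyapunov's theorem and a Taylor expansion, the log-likelihood ratio converges in law to $N(-J^2h^2/2,J^2h^2)$. The Neyman--Pearson lemma and Le Cam's third lemma bound the limiting power by $\Phi(Jh-z_\gamma)$.

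\emph{Estimating the rotation.} For (i), take any sequences $\bO$ and $\bth\in\mathcal A_h\cup\{\bm 0\}$. Set aside $T_1=\lfloor\sqrt{NT}\rfloor$ periods, so that $N\ll T_1\ll T$. For a unit vector $\bm a$, let $F_{\bm a}$ be the distribution function of $\bm a^\top\bm Y_{\cdot t}$, and let $\hat F_{\bm a}$ be its empirical version on these periods. Half-spaces have VC dimension $N+1$, so
\[
E\sup_{\bm a}\|\hat F_{\bm a}-F_{\bm a}\|_\infty\le C\sqrt{N/T_1}\to0
\]
(Vershynin, 2018, Theorem 8.3.23). Let $F$ be the distribution function of $W$. Choose $\hat\bO$, with columns $\hat{\bm o}_j$, to minimize $\max_j\|\hat F_{\hat{\bm o}_j}-F\|_\infty$ to within $1/T_1$ over a countable dense set of orthogonal matrices.

Every unit projection of $\bm W_t$ has density at most $1/\eta$, and $\|\bma\|\to0$. So matrices close to $\bO$ make the criterion $o_p(1)$. It follows that the rows $\bm q_j$ of $\Q=\hat\bO^\top\bO$ make the laws of $\bm q_j^\top\bm W_t$ approach that of $W$, uniformly in $j$ and in probability.

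Consider the Fourier distance $d(V)=\sup_{y\ne0}|Ee^{iyV}-e^{-y^2/2}|/|y|^3$, a standard tool in proofs of the central limit theorem. We have $0<d(W)<\infty$. Telescoping the characteristic functions gives $d(\bm q^\top\bm W_t)\le\|\bm q\|_\infty d(W)$ for unit $\bm q$. Also, $d$ is lower semicontinuous under weak convergence. Therefore $\min_j\|\bm q_j\|_\infty\to1$ in probability. Since $\Q$ is orthogonal, these large entries lie in different columns. A signed permutation of the components preserves their law. So we may condition on the first $T_1$ periods and, passing to subsequences, assume that
\begin{equation}\label{near}
\max_j\|\bm q_j-\e_j\|\to0 .
\end{equation}

\emph{The test.} Let $\chi$ be odd, smooth and compactly supported, with $E\chi(W)^2=1$, and put $J_\chi=\{E\chi'(W)\}^2$. Since $E\chi'(W)=-E\{\chi(W)g'(W)/g(W)\}$, the supremum of $J_\chi$ is $J$. On the other $T_2=T-T_1$ periods, apply $\chi$ coordinatewise and set
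\[
\bm\zeta_t=\chi(\hat\bO^\top\bm Y_{\cdot t})=\chi(\Q\bm W_t+\bm\mu),\qquad
S=\frac1{T_2\sqrt{2N}}\sum_{s\ne t}\bm\zeta_s^\top\bm\zeta_t,
\]
where $\bm\mu=\hat\bO^\top\bma$. Reject when $S>z_\gamma$. Let $\bar{\bm\zeta}$ and $\bm\Omega$ be the mean and covariance of $\bm\zeta_t$. By oddness and \eqref{near}, $\bar\zeta_j=\mu_j\{E\chi'(W)+o(1)\}$ uniformly in $j$. Hence $T_2\|\bar{\bm\zeta}\|^2/\sqrt{2N}$ is zero under $H_0$ and tends to $J_\chi h$ on $\mathcal A_h$.

Next we show that $\|\bm\Omega\|\le C$. For unit $\bm a$, let $H(\bm w)=\bm a^\top\chi(\Q\bm w+\bm\mu)$. Then $\|\nabla H\|\le C$ and $|\partial_k^2H|\le Cc_k$, where $c_k=\sum_j|a_j|Q_{jk}^2$ and $\sum_kc_k^2\le1$. Let $\bm W^{(k)}$ be $\bm W_t$ with its $k$th coordinate set to zero. The inequality of Efron and Stein (1981), Taylor's formula and independence give
\begin{align*}
\var H(\bm W_t)&\le\sum_kE\{H(\bm W_t)-H(\bm W^{(k)})\}^2
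\le\sum_k\big[2E\{\partial_kH(\bm W^{(k)})\}^2+Cc_k^2\big]\\
&\le\sum_k\big[4E\{\partial_kH(\bm W_t)\}^2+Cc_k^2\big]\le C .
\end{align*}
The vector $\chi(\bm W_t)$ has covariance $\I_N$, and $E\|\bm\zeta_t-\chi(\bm W_t)\|^2=o(N)$ by \eqref{near}. Thus
\[
\|\bm\Omega-\I_N\|_F\le(\|\bm\Omega\|^{1/2}+1)\{E\|\bm\zeta_t-\chi(\bm W_t)\|^2\}^{1/2}=o(\sqrt N),
\]
and $\tr(\bm\Omega^2)/N\to1$.

In the Hoeffding decomposition of $S$, the linear term has variance at most $CT_2\|\bar{\bm\zeta}\|^2/N\to0$. The degenerate term has kernel $U=(\bm\zeta_s-\bar{\bm\zeta})^\top(\bm\zeta_t-\bar{\bm\zeta})$, and its variance tends to one. By Theorem 1 of Hall (1984), it is asymptotically normal provided that
\[
\{\tr(\bm\Omega^4)+T_2^{-1}EU^4\}/\tr^2(\bm\Omega^2)\to0 .
\]
Here $\tr(\bm\Omega^4)\le CN$. Since $|U|\le CN$, we also have $EU^4\le CN^2EU^2\le CN^3$. The condition holds because $N/T_2\to0$. So $S$ converges in law to $N(0,1)$ under $H_0$ and to $N(J_\chi h,1)$ on $\mathcal A_h$. The sequences $\bO$ and $\bth$ were arbitrary, so the convergence is uniform. Correct the level as in Section A.3 and let $J_\chi\uparrow J$. This proves (i).

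For (ii), use $\hat\bO=\bO$ and all $T$ periods. Then $U$ is a sum of $N$ independent, centered, bounded terms, so $EU^4\le CN^2$. The same argument applies. \hfill$\Box$

\section*{References}
\begin{description}\small
\item Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
\item Barbier, J., Camilli, F., Ko, J. and Okajima, K. (2024). On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974.
\item Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.} 2018, 588--606.
\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.
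\item Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83, 1497--1541.
\item Feng, L., Lan, W., Liu, B. and Ma, Y. (2022). High-dimensional test for alpha in linear factor pricing models with sparse alternatives. \emph{J. Econometrics} 229, 152--175.
\item Feng, L., Liu, B. and Ma, Y. (2021). An inverse norm sign test of location parameter for high-dimensional data. \emph{J. Bus. Econom. Statist.} 39, 807--815.
\item Gibbons, M. R., Ross, S. A. and Shanken, J. (1989). A test of the efficiency of a given portfolio. \emph{Econometrica} 57, 1121--1152.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.
\item Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.
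\item Liu, B., Feng, L. and Ma, Y. (2023). High-dimensional alpha test of the linear factor pricing models with heavy-tailed distributions. \emph{Statist. Sinica} 33, 1389--1410.
\item Nordhausen, K., Oja, H. and Paindaveine, D. (2009). Signed-rank tests for location in the symmetric independent component model. \emph{J. Multivariate Anal.} 100, 821--834.
\item Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2416--2451.
\item Pesaran, M. H. and Yamagata, T. (2024). Testing for alpha in linear factor pricing models with a large number of securities. \emph{J. Financial Econometrics} 22, 407--460.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.
\item Ross, S. A. (1976). The arbitrage theory of capital asset pricing. \emph{J. Econom. Theory} 13, 341--360.
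\item Sharpe, W. F. (1964). Capital asset prices: a theory of market equilibrium under conditions of risk. \emph{J. Finance} 19, 425--442.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Yan, G., Zhao, P. and Feng, L. (2025). Inverse norm weighted maxsum test for high dimensional location parameters. arXiv:2501.14168.
\item Zhao, P., Feng, L., Wang, H. and Wang, Z. (2024). Double robust high dimensional alpha test for linear factor pricing model. arXiv:2408.06612.
\item Zhao, P., Ma, H. and Feng, L. (2026). High dimensional alpha test for linear factor pricing model with $L_q$-norm. arXiv:2603.29764.
\end{description}

\end{document}
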